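# On the Missing Factor and the Principle of Conditioning for Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, along each path of a martingale, the convolution of the conditional laws of the increments is dominated in convex order by a fixed law. We ask whether the martingale obeys the Bentkus bound for that law, as it does in known refinements of the Freedman and Azuma–Hoeffding inequalities. If the dominating law has a log-concave tail, the whole missing factor is lost: two steps attain the Cramér–Chernoff bound up to a constant. For Gaussian and Poisson laws, the asymptotic constant is exactly $1/2$ for two steps, and it stays in $(1/2,17/18]$ for three or more. If the law is subexponential with finite variance, the Bentkus bound holds with asymptotic constant one, uniformly in the number of steps.

## 1 Introduction

Fix $\alpha\ge1$ and a non-degenerate mean zero random variable $Y$ with $\mathbb E[Y_+^\alpha]<\infty$. Write $U\preceq_\alpha Y$ if $\mathbb E[(U-t)_+^\alpha]\le\mathbb E[(Y-t)_+^\alpha]$ for all $t\in\mathbb R$. We use the same notation for laws. For mean zero variables, $\preceq_1$ is the convex order, and it implies $\preceq_\alpha$. If $U\preceq_\alpha Y$ and $x>0$, then
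$$
\mathbb P(U\ge x)\le B_\alpha(x):=\inf_{t<x}\frac{\mathbb E[(Y-t)_+^\alpha]}{(x-t)^\alpha}\le C(x):=\inf_{\lambda\ge0}\mathbb E[e^{\lambda(Y-x)}].
$$
These are the Bentkus bound (Pinelis, 1998; Bentkus, 2004) and the Cramér–Chernoff bound. When $Y=Z\sim N(0,1)$, their ratio has order $1/x$ for large $x$. This is the missing factor of Talagrand (1995).

Let $(X_i,\mathcal F_i)$ be a martingale difference sequence with $\mathcal F_0$ trivial. Set $S_k=\sum_{i\le k}X_i$ and $\sigma_i^2=\mathbb E[X_i^2|\mathcal F_{i-1}]$. Let $\mu_i$ be the conditional law of $X_i$ given $\mathcal F_{i-1}$, and put
$$
\Lambda_k=\mu_1*\cdots*\mu_k .
$$
This is the law the sum would have if the conditional laws met along the path had been fixed in advance.

Kuchibhotla (2024) presents three Bentkus bounds for martingales. In each, the theory for independent summands turns the hypothesis into a domination of $\Lambda_k$.

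1. His Theorem 2.1 assumes $X_i\le1$ and $\sum_{i\le k}\sigma_i^2\le v^2$. Then $\Lambda_k\preceq_2\widetilde\Pi_{v^2}$, the centered Poisson variable with variance $v^2$ (Bentkus, 2004; Pinelis, 2014).
2. His Theorem 3.1 bounds a sum of squared predictable half-ranges by $v^2$. Then $\Lambda_k\preceq_5vZ$ (Pinelis, 2006).
3. His Theorem 4.2 bounds each increment stochastically. Then $\Lambda_k$ is dominated in convex order by an explicit sum of independent variables.

The conclusion is always the Bentkus bound for the dominating law. He remarks that no general method is known for upgrading Cramér–Chernoff inequalities in this way. The list suggests a candidate: *is domination of $\Lambda_k$ enough by itself?* Define
$$
p_{n,\alpha}(x)=\sup\,\mathbb P\big(S_k\ge x\ \text{ and }\ \Lambda_k\preceq_\alpha Y\ \text{ for some }k\le n\big),
$$
with the supremum over all martingales, and let $p_{\infty,\alpha}=\sup_np_{n,\alpha}$. The usual exponential martingale gives $p_{\infty,\alpha}\le C$, and clearly $p_{1,\alpha}\le B_\alpha$. We show that $C$ gives the correct order for log-concave tails, and that $B_\alpha$ is asymptotically valid for subexponential tails.

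Passing from $\Lambda_n$ to $S_n$ is known as the principle of conditioning. It holds for weak limits with non-vanishing characteristic function (Jakubowski, 1986), for exponential bounds (de la Peña, 1999), and for $L_p$ norms up to a universal multiple (Hitczenko, 1994). None of these can detect a polynomial factor in a Gaussian tail. Storopoli (2026) finds exact tails for $[0,1]$-valued summands, under a constraint on the scalar compensator.

The closest work is in differential privacy. Tran et al. (2026) and Regehr et al. (2026) show that the analogous principle for the Blackwell order is false, and they relate its validity to total ordering of the permitted laws. Regehr et al. also show failure for a Gaussian budget, and give a polylogarithmic upper bound on the loss for $(\varepsilon,\delta)$ budgets. As in those papers, our examples choose among incomparable second steps after observing the first. To our knowledge, the order of the loss, its sharp constant for two steps, and its disappearance for heavy tails are new.

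**On the Proof Techniques.** The lower bounds come from the following picture. Take $X_1\sim N(0,1/2)$, and let $X_2$ be a rare jump of size exactly $x-X_1$. In $\Lambda_2$, this jump is spread out by an independent copy of $X_1$, so it can fit under the Gaussian density. In $S_2$, all of its mass lands on $x$.

For the upper bounds in Section 3, exponential tilting turns $\preceq_\alpha$ into a pointwise inequality between densities. We combine this with a diameter argument for two steps, and with the characteristic function martingale of the classical principle of conditioning for many steps. For heavy tails, we build a supermartingale from a renewal equation. The proofs are in the supplement.

## 2 Log-concave Tails and the Cramér–Chernoff Bound

Suppose $t\mapsto\mathbb P(Y>t)$ is continuous and log-concave on $[0,\infty)$. Write it as $qe^{-N(t)}$, where $q=\mathbb P(Y>0)$. For $x>0$ with $N(x)<\infty$, let $\ell$ be the largest $w\in[0,x]$ such that
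$$
D(w):=\tfrac12\{N(x+w)+N(x-w)\}-N(x)\le1,
$$
and set $A(x)=\frac12\{N(x+\ell)-N(x-\ell)\}$.

**Theorem 2.1.** *Under this assumption, for all $\alpha\ge1$ and $x>0$,*
$$
\frac{q^2}{46}\,C(x)\le p_{2,1}(x)\le p_{\infty,\alpha}(x)\le C(x).
$$
*When $N(x)<\infty$, both $p_{2,1}(x)/B_\alpha(x)$ and $p_{\infty,\alpha}(x)/B_\alpha(x)$ are comparable to $1+A(x)$, with constants depending only on $q$ and $\alpha$. If $Y$ is unbounded above, then*
$$
\limsup_{x\to\infty}\ p_{2,1}(x)/B_\alpha(x)=\infty .
$$

Thus the answer is negative for every unbounded law with such a tail. It remains negative if one assumes the strongest order $\preceq_1$ and asks only for a constant multiple of a Bentkus bound of some higher order.

## 3 Constants for Gaussian and Poisson Domination

For the two laws that arise in the Azuma–Hoeffding and Freedman inequalities, more can be said.

**Theorem 3.1.** *Fix $\alpha\ge1$. Let $Y=vZ$ with $v>0$, or let $Y=\widetilde\Pi_{v^2}$ with $v\ge1$ and $x+v^2$ an integer. As $x/v\to\infty$, with $v$ allowed to vary,*
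$$
\frac{p_{2,\alpha}(x)}{C(x)}\longrightarrow\frac12,
$$
*and*
$$
\frac12<\liminf\frac{p_{3,\alpha}(x)}{C(x)}\le\limsup\frac{p_{\infty,\alpha}(x)}{C(x)}\le\frac{17}{18}.
$$

For $Y=Z$, the worst tail has order $x^{-1}e^{-x^2/2}$ after one step, and it is asymptotic to $\frac12e^{-x^2/2}$ after two. A third step raises the constant, but no number of steps brings it to one.

## 4 Subexponential Tails and the Bentkus Bound

Recall that $Y$ is subexponential if it is unbounded above and $\mathbb P(Y_++Y'_+>t)\sim2\mathbb P(Y>t)$ as $t\to\infty$, where $Y'$ is an independent copy. Examples include regularly varying and lognormal tails.

**Theorem 4.1.** *Suppose $Y$ is subexponential and $\mathbb E[Y^2]<\infty$. Then*
$$
\limsup_{t\to\infty}\ \sup\ \frac{\mathbb E[(S_n-t)_+^\alpha]}{\mathbb E[(Y-t)_+^\alpha]}\le1,
$$
*where the inner supremum is over all $n$ and all martingales with $\Lambda_n\preceq_\alpha Y$ almost surely. Consequently, as $x\to\infty$,*
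$$
p_{\infty,\alpha}(x)\le(1+o(1))B_\alpha(x)\qquad\text{and}\qquad p_{\infty,1}(x)\sim B_1(x).
$$

Theorem 4.2 of Kuchibhotla (2024) is non-asymptotic, but it requires a non-random dominating law for each increment. Here the domination may be divided among the increments in any predictable way.

The Weibull family shows where the behavior changes.

**Corollary 4.2.** *Let $Y$ be symmetric with $\mathbb P(|Y|>t)=\exp(-t^\beta)$, and let $2\le n\le\infty$. As $x\to\infty$, the ratio $p_{n,1}(x)/B_1(x)$ tends to $1$ if $0<\beta<1$, has order $x$ if $\beta=1$, and has order $x^{\beta/2}$ if $\beta>1$.*

For $\beta<1$, this follows from Theorem 4.1 and Lemma S.1 below. For $\beta=1$, we have $A(x)=x$. For $\beta>1$, Taylor's formula gives $\ell\asymp x^{1-\beta/2}$ and $A(x)\asymp x^{\beta/2}$.

## 5 Comments and a Conjecture

If $X_i\le1$, then $\Lambda_k\preceq_2\widetilde\Pi_{v^2}$ is equivalent to $\sum_{i\le k}\sigma_i^2\le v^2$; see Section 1 and Lemma S.3(a). Kuchibhotla's Freedman-type theorem therefore answers our question positively within that class. Theorem 3.1 shows that the bound on the increments cannot be dropped, even if the Poisson domination it implies is kept.

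We have not determined the constant for three or more steps. We conjecture that $p_{\infty,\alpha}(x)/C(x)$ converges in Theorem 3.1, to a limit that is the same for both laws and all $\alpha$. We do not expect $17/18$ to be that limit.

# Supplement

## S.1 Two Preliminary Lemmas

Call a martingale of length $n$ *admissible* if $\Lambda_n\preceq_\alpha Y$ almost surely.

**Lemma S.1.** *For $x>0$, $p_{n,\alpha}(x)$ is the supremum of $\mathbb P(S_n\ge x)$ over admissible martingales. Moreover, $p_{n,\alpha}(x)\le C(x)$ and $p_{1,1}(x)=B_1(x)$.*

*Proof.* Jensen's inequality gives $\delta_0\preceq_\alpha Y$ and $\Lambda_{k-1}\preceq_\alpha\Lambda_k$. Hence the predictable events $\{\Lambda_k\preceq_\alpha Y,\ \max_{j<k}S_j<x\}$ decrease with $k$. Multiply each $X_k$ by the corresponding indicator. The new martingale is admissible, and it ends at or above $x$ on the event defining $p_{n,\alpha}$. This proves the first claim.

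For $\lambda>0$, the function $e^{\lambda y}$ is a positive mixture of the functions $(y-t)_+^\alpha$. So admissibility gives $\int e^{\lambda y}\Lambda_n(dy)\le\mathbb E[e^{\lambda Y}]$. When the right side is finite, $e^{\lambda S_n}/\int e^{\lambda y}\Lambda_n(dy)$ has mean one. Markov's inequality gives the second claim.

Finally, $B_1(x)<1$. Let $X\in\{-b,x\}$ have mean zero and $\mathbb P(X=x)=B_1(x)$. For $t\ge-b$, we have $\mathbb E[(X-t)_+]=B_1(x)(x-t)_+\le\mathbb E[(Y-t)_+]$. For $t<-b$, we have $\mathbb E[(X-t)_+]=-t\le\mathbb E[(Y-t)_+]$. Thus $X\preceq_1Y$. ∎

In every construction below, we specify a conditional law only on $(0,\infty)$. Its remaining mass is placed at the single non-positive point that makes the mean zero. After a non-positive increment, all later increments are zero.

**Lemma S.2.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero, each taking exactly one non-positive value. If $\mathbb P(\sum_i(\xi_i)_+>t)\le\mathbb P(Y>t)$ for all $t\ge0$, then $\xi=\sum_i\xi_i\preceq_1Y$.*

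*Proof.* Let $-b$ be the sum of the non-positive values. For $t\ge-b$, the event $\xi>t$ implies $\sum_i(\xi_i)_+>t_+$, so $\mathbb P(\xi>t)\le\mathbb P(Y>t)$. Integration gives $\mathbb E[(\xi-t)_+]\le\mathbb E[(Y-t)_+]$ for these $t$. For $t<-b$, the left side equals $-t$, and Jensen's inequality applies. ∎

## S.2 Proof of Theorem 2.1

If $N(x)=\infty$, then $C(x)=0$. So assume $N(x)<\infty$, and write $A=A(x)$. By continuity, $\ell>0$, and $D(\ell)=1$ unless $\ell=x$.

**The construction.** Put $R(u)=e^{-N(2u)/2}$. Since $N$ is convex with $N(0)=0$,
$$
R(u)R(b)\le e^{-N(u+b)}\quad\text{and}\quad R(u)\le e^{-N(u)}\qquad(u,b\ge0).
$$
Let $\mathbb P(X_1>u)=\frac q2R(u)$ for $u\ge0$. If $0<X_1<x$, let $X_2$ equal $b=x-X_1$ with probability $\frac q2R(b)$. Otherwise let $X_2=0$.

For independent $\xi_1,\xi_2$ with these laws and a fixed $b$,
$$
\mathbb P\big((\xi_1)_++(\xi_2)_+>t\big)\le
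\begin{cases}\frac q2R(t)+\frac q2R(b),&0\le t<b,\\[2pt] \frac q2R(t)+\frac{q^2}4R(b)R(t-b),&t\ge b.\end{cases}
$$
Both expressions are at most $qe^{-N(t)}$. When $X_2=0$, only the first term is present. Lemma S.2 gives $\Lambda_2\preceq_1Y$ on every path.

Write $2X_1=x+w$, and consider $|w|\le\ell$ and $w>\ell$ separately. This gives
$$
\mathbb P(S_2\ge x)\ge\frac{q^2}4e^{-N(x)}\left\{\frac12\int_{-\ell}^{\ell}e^{-D(|w|)}N'(x+w)\,dw+e^{-D(\ell)}\right\}\ge\frac{q^2}{4e}(1+A)e^{-N(x)}.\tag{E.1}
$$

**Comparison with $C(x)$.** We claim that
$$
C(x)\le4.2\,(1+A)e^{-N(x)}.\tag{E.2}
$$
If $N(x+\ell)-N(x)<1$, then $D(\ell)<1$ and so $\ell=x$. In that case $N(x)\le N(2x)-N(x)<1$, and (E.2) follows from $C(x)\le1$.

Otherwise, define $\lambda\ge0$ by
$$
\lambda\ell=N(x+\ell)-N(x)-1=A+D(\ell)-1\le A.
$$
The function $G(w)=N(x+w)-N(x)-\lambda w$ is convex on $[-x,\infty)$. It satisfies $G(0)=0$, $G(\ell)=1$ and $G(-\ell)=2D(\ell)-1\le1$, with equality if $\ell<x$. Therefore $G(w)\ge-|w|/\ell$ on $[-\ell,\ell]$, and $G(w)\ge|w|/\ell$ on the rest of its domain. It follows that
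$$
\begin{aligned}
C(x)\le\mathbb E[e^{\lambda(Y-x)}\,|\,Y>0]&=e^{-N(x)}\left\{e^{-G(-x)}+\lambda\int_{-x}^\infty e^{-G(w)}dw\right\}\\
&\le e^{-N(x)}\{e+(2e-2+2/e)A\}.
\end{aligned}
$$
This proves (E.2). Since $4e\cdot4.2<46$, the first assertion follows from (E.1) and Lemma S.1.

**Comparison with $B_\alpha(x)$.** We have
$$
qe^{-N(x)}\le B_\alpha(x)\le\Gamma(\alpha+1)(e/\alpha)^\alpha e^{-N(x)}.
$$
The upper bound is the tangent line argument of Pinelis (1998). If $h>0$ is a subgradient of $N$ at $x$, then $\mathbb P(Y>y)\le e^{-N(x)-h(y-x)}$ for all real $y$, and one takes $t=x-\alpha/h$. If $h=0$, then $N(x)=0$ and the bound is trivial. With (E.1) and (E.2), this proves the second assertion.

Now suppose $N$ is finite everywhere. Fix $K>0$, define $x_j$ by $N(x_j)=jK$ for $j\ge1$, and put $d_j=x_{j+1}-x_j$. These gaps are non-increasing and have infinite sum, so $\limsup d_j/d_{j-1}=1$. At $x=x_j$, convexity gives
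$$
D(d_j)\le\tfrac K2(1-d_j/d_{j-1}).
$$
For infinitely many $j$, we therefore have $\ell\ge d_j$ and $A(x_j)\ge K/2$. As $K$ is arbitrary, the last assertion follows. ∎

## S.3 Proof of Theorem 3.1

Throughout, $o(1)$ terms are non-random and do not depend on $n$ or on the martingale. It suffices to prove the lower bounds for $\alpha=1$. In the Gaussian case, rescale so that $v=1$. Let $\phi_\tau$ be the $N(0,\tau)$ density, and let $\phi=\phi_1$.

### Properties of the two laws

Write $C=C(x)$ and $I(y)=-\log C(y)$. Set
$$
\lambda=I'(x),\qquad\sigma^2=1/I''(x),\qquad\kappa=\lambda\sigma.
$$
Thus $(\lambda,\sigma^2)$ is $(x,1)$ in the Gaussian case and $(\log(1+x/v^2),\,x+v^2)$ in the Poisson case.

Let $\widetilde Y$ have the law of $Y$ tilted by $e^{\lambda y}$. It is $N(x,1)$ or $\mathrm{Poisson}(\sigma^2)-v^2$. Let $\omega$ be Lebesgue measure in the first case, and $\sigma^{-1}$ times counting measure on $\sigma^{-1}\mathbb Z$ in the second. Uniformly for bounded $z$,
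$$
\mathbb P\big((Y-x)/\sigma\in dz\big)=(1+o(1))\,Ce^{-\kappa z}\phi(z)\,\omega(dz).\tag{E.3}
$$
This is exact in the Gaussian case and follows from Stirling's formula in the Poisson case.

In both cases $x/\sigma\to\infty$ and $I''\ge\sigma^{-2}$ on $[0,x]$. Hence $\kappa\ge x/\sigma\to\infty$. Also $\kappa=o(x^2/\sigma^2)$. To check this for the Poisson law, note that $\kappa\le2x/\sigma$ if $x\le v^2$. If $x>v^2$, then $\kappa\le\sqrt{2x}\log(1+x)$ and $x^2/\sigma^2\ge x/2$.

We next show that, for fixed $\beta\in(0,1)$ and $K>0$,
$$
C^\beta e^{K\kappa}=o\big(\mathbb P(Y>\beta x+K\sigma)\big).\tag{E.4}
$$
Tilt $Y$ to have mean $\beta x+(K+2)\sigma$, which is eventually below $x$. The tilt parameter is at most $\lambda$ and the tilted variance is at most $\sigma^2$. Chebyshev's inequality gives
$$
\mathbb P(Y>\beta x+K\sigma)\ge\tfrac34e^{-I(\beta x)-(K+4)\kappa}.
$$
Since $\beta I(x)-I(\beta x)\ge\beta(1-\beta)x^2/(2\sigma^2)$, (E.4) follows.

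### Lower bound for two steps

Fix $K>0$ and $\eta\in(0,1)$. Put $h(u)=e^{-u^2}/\sqrt2$, so that $h(u)\phi_{1/2}(z+u)\le\phi(z)$ for all $u,z$. Define the steps as follows.

- For $|u|\le K$, let $X_1=x/2+\sigma u$ with probability $C^{1/2}e^{-\kappa u}\phi_{1/2}(u)\,\omega(du)$.
- Given $u$, let $X_2=x/2-\sigma u$ with probability $\eta C^{1/2}e^{\kappa u}h(u)$.

Eventually these values are positive. Their total probabilities are $O(C^{1/2}e^{K\kappa})=o(1)$.

We check the hypothesis of Lemma S.2. For $0\le t<x/2+K\sigma$, it follows from (E.4), because at least one $\xi_i$ must be positive. For larger $t$, both must be positive. On that event, the law of $(\xi_1+\xi_2-x)/\sigma$ is supported in $[-2K,2K]$ and is at most $\eta Ce^{-\kappa z}\phi(z)\omega(dz)$. So (E.3) applies, and the martingale is eventually admissible. Moreover,
$$
\mathbb P(S_2=x)\ge\eta C\int_{|u|\le K}\phi(2u)\,\omega(du).
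$$
Take the limit, and then let $K\to\infty$ and $\eta\to1$. This gives $\liminf p_{2,1}/C\ge1/2$.

### Lower bound for three steps

Fix also $\tau\in(0,1)$ and $\epsilon>0$. Let $d=\lfloor\sigma\rfloor/\sigma$, which tends to $1$. Put $k(u,0)=1$ and $k(u,d)=\epsilon e^{ud/(1-\tau)}$. For $b\in\{0,d\}$, define
$$
\frac1{h(u,b)}=\sup_z\sum_{b'\in\{0,d\}}k(u,b')\frac{\phi_\tau(z+u+b-b')}{\phi(z)}.
$$
The steps are now the following.

- For $|u|\le K$, let $X_1=x/3+\sigma u$ with probability $C^{1/3}e^{-\kappa u}\phi_\tau(u)\,\omega(du)$.
- For $b\in\{0,d\}$, let $X_2=x/3+\sigma b$ with probability $C^{1/3}e^{-\kappa b}k(u,b)$.
- Let $X_3=x/3-\sigma(u+b)$ with probability $\eta C^{1/3}e^{\kappa(u+b)}h(u,b)$.

Set $t_0=0$ and $t_j=jx/3+(2K+2)\sigma$ for $j=1,2$. If $t\in[t_{j-1},t_j)$, the event $\sum_i(\xi_i)_+>t$ requires at least $j$ positive terms. It has probability $O(C^{j/3}e^{(2K+2)\kappa})$, so (E.4) applies. If $t\ge t_2$, all three terms must be positive, and we use (E.3) and the definition of $h$. By Lemma S.2, the martingale is eventually admissible. It satisfies
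$$
\mathbb P(S_3=x)\ge\eta C\int_{|u|\le K}\phi_\tau(u)\sum_bk(u,b)h(u,b)\,\omega(du).
$$

To evaluate this, use the identity
$$
\frac{\phi_\tau(z+m)}{\phi(z)}=\tau^{-1/2}\exp\left\{\frac{m^2}{2(1-\tau)}-\frac{1-\tau}{2\tau}\Big(z+\frac m{1-\tau}\Big)^2\right\}.
$$
Set $a=e^{-d^2/(2(1-\tau))}$, $\Delta=d/\sqrt{\tau(1-\tau)}$, and $J(r)=\max_y\{e^{-y^2/2}+re^{-(y-\Delta)^2/2}\}$. Then
$$
\sum_bk(u,b)h(u,b)=\sqrt\tau\,e^{-u^2/(2(1-\tau))}\left\{\frac1{J(\epsilon/a)}+\frac{\epsilon a}{J(\epsilon a)}\right\}.
$$
Taking limits as before, we obtain, now with $d=1$,
$$
\liminf\frac{p_{3,1}}C\ge\sqrt{\tau(1-\tau)}\left\{\frac1{J(\epsilon/a)}+\frac{\epsilon a}{J(\epsilon a)}\right\}.\tag{E.5}
$$

At $r=0$, the maximum defining $J$ is unique and non-degenerate. For small $r$, the maximizer is $r\Delta e^{-\Delta^2/2}+O(r^2)$. Hence, locally uniformly in $\Delta$,
$$
J(r)=1+re^{-\Delta^2/2}+\tfrac12r^2\Delta^2e^{-\Delta^2}+O(r^3).
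$$
With $a'=e^{-1/(2\tau)}=e^{-\Delta^2/2}/a$, the braces in (E.5) equal
$$
1+\epsilon(a-a')+\epsilon^2\{a'^2(1-\Delta^2/2)-a^2e^{-\Delta^2/2}\}+O(\epsilon^3).
$$
Choose $\tau=1/2-s$ and $\epsilon=es$. This expression becomes $1+(3-e^{-2})s^2+O(s^3)$, while $\sqrt{\tau(1-\tau)}=\frac12(1-2s^2+O(s^4))$. The right side of (E.5) is therefore
$$
\tfrac12\{1+(1-e^{-2})s^2+O(s^3)\},
$$
which exceeds $1/2$ for small $s>0$.

### A change of measure

Take any admissible martingale. Define
$$
\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\frac{e^{\lambda S_n}}{\int e^{\lambda y}\Lambda_n(dy)},\qquad W=\frac{\int e^{\lambda y}\Lambda_n(dy)}{\mathbb E[e^{\lambda Y}]}\le1.
$$
Under $\widetilde{\mathbb P}$, the conditional law of $X_i$ is the exponential tilt $\widetilde\mu_i$ of $\mu_i$. Put $\varepsilon=\kappa^{-1/2}$ and $\mathcal G=\{0\le S_n-x\le\varepsilon\sigma\}$. Then
$$
\frac{\mathbb P(S_n\ge x)}C=\widetilde{\mathbb E}\big[We^{-\lambda(S_n-x)}\mathbf 1\{S_n\ge x\}\big]\le\widetilde{\mathbb E}[W\mathbf 1_{\mathcal G}]+e^{-\sqrt\kappa}.\tag{E.6}
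$$

Let $V$ be an independent gamma variable with shape $\alpha+1$ and rate $\lambda$. Since $\kappa\to\infty$, we have $\mathbb P(V\le\varepsilon\sigma)\to1$. Let $\nu$ be the law of $(\widetilde Y-V-x)/\sigma$. It converges weakly to $N(0,1)$ and has bounded second moment.

For each path, let $\rho$ be the law of $(\widetilde\xi-V-x)/\sigma$, where $\widetilde\xi\sim\widetilde\mu_1*\cdots*\widetilde\mu_n$. The density of $\widetilde\xi-V$ at $t$ is
$$
\frac{\lambda^{\alpha+1}e^{\lambda t}}{\Gamma(\alpha+1)}\cdot\frac{\int(y-t)_+^\alpha\Lambda_n(dy)}{\int e^{\lambda y}\Lambda_n(dy)}.
$$
The same formula holds for $\widetilde Y-V$, with the law of $Y$ in place of $\Lambda_n$. Admissibility therefore gives the inequality of measures
$$
W\rho\le\nu\qquad\text{almost surely}.\tag{E.7}
$$

### Upper bound for two steps

Fix $\delta>0$, and assume $\varepsilon\le\delta$. For $j\in\mathbb Z$, put
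$$
L_j=[j\delta\sigma,(j+1)\delta\sigma),\qquad\pi_j=\widetilde\mu_1(L_j),\qquad m_j=\widetilde{\mathbb E}[W\mathbf 1_{\mathcal G}\mathbf 1\{X_1\in L_j\}].
$$
For integers $r\ge0$, let $K_r$ be the supremum of $\nu(L)/\mathbb P(V\le\varepsilon\sigma)$ over intervals $L$ of length $\delta+2\varepsilon$ at distance at least $(r-2)_+\delta$ from zero. The sequence $K_r$ is non-increasing.

On $\{X_1\in L_j\}$, the measure $\rho$ gives the interval $(L_l-X_1)/\sigma+[-\varepsilon,\varepsilon]$ mass at least
$$
\pi_l\,\widetilde{\mathbb P}(\mathcal G|\mathcal F_1)\,\mathbb P(V\le\varepsilon\sigma).
$$
By (E.7), $W\widetilde{\mathbb P}(\mathcal G|\mathcal F_1)\pi_l\le K_{|j-l|}$ on this event. Since $W$ is $\mathcal F_1$-measurable, integration gives $m_j\pi_l\le K_{|j-l|}\pi_j$. Exchange $j$ and $l$ and multiply. As $m_j=0$ whenever $\pi_j=0$, we obtain
$$
m_jm_l\le K_{|j-l|}^2\qquad\text{for all }j,l.
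$$

Any set of $r+1$ integers has diameter at least $r$. Hence the $(r+1)$-th largest of the $m_j$ is at most $K_r$, and
$$
\widetilde{\mathbb E}[W\mathbf 1_{\mathcal G}]=\sum_jm_j\le\sum_{r\ge0}K_r.
$$
Weak convergence to $N(0,1)$ is uniform over intervals, so $\limsup K_r\le\delta\phi((r-2)_+\delta)$. For $r\ge3$, Chebyshev's inequality bounds $K_r$ by a constant multiple of $((r-2)\delta)^{-2}$. Thus we may take the upper limit term by term:
$$
\limsup\sum_{r\ge0}K_r\le3\delta\phi(0)+\tfrac12.
$$
Apply (E.6) and let $\delta\to0$.

### Upper bound for any number of steps

Let $\theta=\sqrt{2\log2}/\sigma$, and set
$$
\zeta_k=\prod_{j\le k}\int e^{\mathrm i\theta y}\,\widetilde\mu_j(dy),\qquad\zeta_0=1.
$$
By (E.7), $\nu-W\rho$ is a non-negative measure of mass $1-W$. Evaluate its Fourier transform at $\sqrt{2\log2}$. Since $\theta V\to0$ in probability and $\theta(S_n-x)=O(\varepsilon)$ on $\mathcal G$,
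$$
\big|\tfrac12-W\zeta_ne^{-\mathrm i\theta S_n}\big|\le1-W+o(1)\qquad\text{on }\mathcal G.\tag{E.8}
$$

The sequence $|\zeta_k|$ is predictable and non-increasing. So $T=\max\{k\le n:|\zeta_k|\ge1/4\}$ is a stopping time. The process $e^{\mathrm i\theta S_k}/\zeta_k$, stopped at $T$, is a bounded $\widetilde{\mathbb P}$-martingale. Its final value $M$ satisfies $|M|\le4$ and $\widetilde{\mathbb E}[M]=1$. We claim that
$$
W\mathbf 1_{\mathcal G}\le\frac{16+\operatorname{Re}M}{18}+o(1).\tag{E.9}
$$
The fraction is always at least $2/3$, so only $\mathcal G$ needs attention. There are two cases.

- If $T<n$, then $|\zeta_n|<1/4$, and (E.8) gives $W\le2/3+o(1)$.
- If $T=n$, multiplying (E.8) by $|M|$ gives $|M/2-W|\le4(1-W)+o(1)$. Hence $\operatorname{Re}M\ge10W-8-o(1)$. This suffices because $(8+10W)/18\ge W$.

Taking expectations in (E.9) and using (E.6) gives the bound $17/18$. ∎

## S.4 Proof of Theorem 4.1

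Write $v^2=\mathbb E[Y^2]$ and $\psi(t)=\mathbb E[(Y-t)_+^\alpha]$. The following lemma does not use subexponentiality.

**Lemma S.3.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero, and suppose $\xi=\sum_i\xi_i\preceq_\alpha Y$. Then:*

*(a) $\sum_i\mathbb E[\xi_i^2]\le v^2$.*

*(b) For $t\ge2\max\{v,v^2\}$, we have $\sum_i\mathbb E[(\xi_i-t)_+^\alpha]\le\psi(t-1)/(1-v^2/t^2)$.*

*Proof.* For (a), we may assume $\alpha>1$, since $\preceq_1$ implies $\preceq_2$. For $s\ge1$, let
$$
g_s(y)=s^2\{(1+y/s)_+^\alpha-1-\alpha y/s\}.
$$
Then $\mathbb E[g_s(\xi)]\le\mathbb E[g_s(Y)]$ and $0\le g_s(y)\le c_\alpha(y^2+y_+^\alpha)$. As $s\to\infty$, $g_s(y)\to\alpha(\alpha-1)y^2/2$. Fatou's lemma on the left and dominated convergence on the right give $\mathbb E[\xi^2]\le v^2$.

For (b), let $H_i=\{\xi_j\le t\text{ for all }j<i\}$. By (a), $\mathbb P(H_i)\ge1-v^2/t^2$ and $\mathbb E[\xi_j|\xi_j\le t]\ge-2\mathbb E[\xi_j^2]/t$. So, given $H_i$ and $\xi_i$, the mean of $\xi-\xi_i$ is at least $-1$. The events $H_i\cap\{\xi_i>t\}$ are disjoint. Conditional Jensen's inequality now gives
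$$
\psi(t-1)\ge\mathbb E[(\xi-t+1)_+^\alpha]\ge\sum_i\mathbb P(H_i)\,\mathbb E[(\xi_i-t)_+^\alpha].\qquad∎
$$

We use the following standard facts (Foss et al., 2013, Chapter 3). If a law $F$ on $[0,\infty)$ is subexponential, then $\overline F(t-1)\sim\overline F(t)$ and $\overline{F^{*k}}(t)\sim k\overline F(t)$. For each $\delta>0$, Kesten's bound gives $\overline{F^{*k}}\le c_\delta(1+\delta)^k\overline F$ for all $k$. Any law whose tail is eventually proportional to $\overline F$ is also subexponential. In particular, integrating the tail gives $\psi(t-1)\sim\psi(t)$.

**Dominating the large increments.** Fix $\epsilon\in(0,1)$. For $r>0$, define the finite measure
$$
Q=(1+\epsilon)\,\mathbb P(Y\in\cdot\,,\ Y>r)+2^\alpha\big(\psi(r)+v^2/r^2\big)\delta_{r+1}.
$$
Choose $r\ge2\max\{v,v^2\}$ so large that the mass $\|Q\|$ is at most $\epsilon$, and the bound in Lemma S.3(b) is at most $(1+\epsilon)\psi(t)$ for all $t\ge r$. Every admissible martingale then satisfies, almost surely,
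$$
\sum_i\int_{y>r}(y-t)_+^\alpha\,\mu_i(dy)\le\int(y-t)_+^\alpha\,Q(dy)\qquad\text{for all }t\in\mathbb R.\tag{E.10}
$$
For $t\ge r$, this is Lemma S.3(b) applied to each path. For $t<r$, the lemma bounds the left side by
$$
2^{\alpha-1}\{(1+\epsilon)\psi(r)+v^2r^{-2}(r-t)^\alpha\},
$$
which is at most the contribution of the added atom at $r+1$.

Let $Q^*=\sum_{k\ge0}Q^{*k}$ and $\chi(t)=\int(y-t)_+^\alpha Q^*(dy)$. By the facts above and dominated convergence, $Q^*(t,\infty)\sim Q(t,\infty)/(1-\|Q\|)^2$. Hence $\chi$ is finite, and
$$
\lim_{t\to\infty}\frac{\chi(t)}{\psi(t)}=\frac{1+\epsilon}{(1-\|Q\|)^2}\le\frac{1+\epsilon}{(1-\epsilon)^2}.\tag{E.11}
$$

**A supermartingale.** The function $\chi$ satisfies the renewal equation
$$
\chi(t)=(-t)_+^\alpha+\int\chi(t-y)\,Q(dy).
$$
Define the $\mathcal F_{k-1}$-measurable functions
$$
\chi_k(t)=\chi(t)-\sum_{i\le k}\int_{y>r}\chi(t-y)\,\mu_i(dy).
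$$
The map $y\mapsto\chi(t-y)$ is a positive mixture of the functions $(y-s)_+^\alpha$. So (E.10) and the renewal equation give $(-t)_+^\alpha\le\chi_k(t)\le\chi(t)$.

Put $X_i'=X_i\mathbf 1\{X_i\le r\}$ and $X_i''=X_i-X_i'$, with partial sums $S_k'$ and $S_k''$. Let $\theta\in\{0,1\}$. Since $e^u\le1+u+e^ru^2$ for $u\le r$, and $\mathbb E[X_k'|\mathcal F_{k-1}]\le0$, we have $\mathbb E[e^{\theta X_k'}|\mathcal F_{k-1}]\le e^{\theta e^r\sigma_k^2}$. Splitting according to whether $X_k\le r$, we get for every $s$
$$
\mathbb E\big[e^{\theta X_k'}\chi_k(s-X_k'')\,\big|\,\mathcal F_{k-1}\big]\le e^{\theta e^r\sigma_k^2}\chi_k(s)+\int_{y>r}\chi(s-y)\,\mu_k(dy)\le e^{\theta e^r\sigma_k^2}\chi_{k-1}(s).
$$
Therefore $\exp\{\theta S_k'-\theta e^r\sum_{i\le k}\sigma_i^2\}\,\chi_k(t-S_k'')$ is a non-negative supermartingale. By Lemma S.3(a),
$$
\mathbb E\big[e^{\theta S_n'}(S_n''-t)_+^\alpha\big]\le e^{\theta e^rv^2}\chi(t)\qquad\text{for all }t\in\mathbb R.\tag{E.12}
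$$

**Adding the small increments.** For $L>0$, considering $S_n'\le L$ and $S_n'>L$ separately shows that
$$
(S_n-t)_+^\alpha\le(S_n''-t+L)_+^\alpha+\int_L^\infty e^{S_n'-s}(S_n''-t+s)_+^\alpha\,ds.
$$
The function $\chi$ is positive, continuous and non-increasing, and $\chi(t-1)/\chi(t)\to1$ as $t\to\pm\infty$. Hence there is a constant $c$ with $\chi(t-s)\le ce^{s/2}\chi(t)$ for all $t$ and all $s\ge0$. Now (E.12) gives
$$
\mathbb E[(S_n-t)_+^\alpha]\le\chi(t-L)+2c\,e^{e^rv^2}e^{-L/2}\chi(t).
$$
The right side does not depend on $n$ or on the martingale. Divide by $\psi(t)$ and use (E.11). Letting $t\to\infty$, then $L\to\infty$, and then $\epsilon\to0$ proves the first assertion.

**The tail bound.** Fix $t_1>0$. For $t\le t_1$, we have $\psi(t)\ge\max\{\psi(t_1),(-t)_+^\alpha\}$. So, for large $x$ and uniformly in these $t$, $\psi(t)/(x-t)^\alpha\ge c'x^{-\alpha}$ with $c'>0$. The choice $t=x/2$ gives $o(x^{-\alpha})$. Thus, for large $x$, the infimum defining $B_\alpha(x)$ may be restricted to $t>t_1$.

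Since $t_1$ is arbitrary, the first assertion, Markov's inequality and Lemma S.1 give $p_{\infty,\alpha}\le(1+o(1))B_\alpha$. For $\alpha=1$, the matching lower bound is $p_{1,1}=B_1$. ∎
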